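# Variance-Adaptive Step Sizes for SGD Tune Themselves to the Critical Robbins–Monro Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance-adaptive step size for stochastic gradient descent is built from the smoothness constant $L$ and the local noise, so that no convexity constant is needed. We determine the schedule it produces. If $\lambda$ is the bottom of the spectrum of the Hessian at the minimizer, the first $k$ step sizes almost surely add up to $(1+O(\lambda/L))\log k/(2\lambda)$. This holds in Hilbert spaces with dimension-free constants, and the relative error vanishes for a class of Tikhonov-regularized problems. It follows that the known $L/(\lambda^2k)$ error rate is attained on every problem whose noise reaches the bottom of the spectrum. We also identify a non-Gaussian limit law, and show that no rule based on streaming samples can track this step size.

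## 1 Introduction

Stochastic gradient descent (SGD) minimizes a mean $F(w)=\mathbb E f_\xi(w)$ by drawing independent samples $\xi_k$ and setting
$$w_{k+1}=w_k-\alpha_k\nabla f_{\xi_k}(w_k).$$
For $L$-smooth $F$, the guaranteed expected decrease in one step is largest for the *ideal step size*
$$\alpha^{\rm id}(w)=\frac{\|\nabla F(w)\|^2}{L\,\mathbb E\|\nabla f_\xi(w)\|^2}.\tag{1.1}$$
Köhne, Kreis, Schiela and Herzog (2023) base an adaptive method in Hilbert spaces on this formula. One of their main reasons is that it does not contain the strong convexity constant $\mu$, which is hard to estimate.

Formula (1.1) is a feedback law: the step sizes determine the iterates, and the iterates determine the step sizes. We ask which schedule comes out of this loop when there is noise at the minimizer. To leading order, the answer depends neither on $L$ nor on the noise level. It depends only on the local convexity constant.

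### 1.1 Known Results on Locally Optimal Step Sizes

#### 1.1.1 Signal-to-Noise Rules

Relatives of (1.1) appear in Schaul, Zhang and LeCun (2013) and in McCandlish et al. (2018). For (1.1) itself, Köhne et al. (2023) prove
$$\mathbb E F(w_k)-\min F\le \frac{LC}{\mu^2(k-k_0)},\tag{1.2}$$
where $C$ bounds the second moments of the sampled gradients along the run. They give no asymptotics for the step sizes and no lower bound on the error. Köhne and Schiela (2025) prove convergence of the associated estimators along SGD with a constant step size.

#### 1.1.2 Short-Horizon Effects

Wu, Ren, Liao and Grosse (2018) study deterministic greedy schedules on noisy quadratics. They prove optimality in the spherical case and observe poor performance in ill-conditioned experiments.

The closest rigorous result we know is due to Collins-Woodfin et al. (2024), who analyze exact line search in a deterministic high-dimensional limit. For noiseless least squares with two distinct eigenvalues, they show that the limiting step size is proportional to the smaller eigenvalue, up to a factor of two.

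#### 1.1.3 Other Feedback Rules

Barkai, Seung and Sompolinsky (1995) and Murata, Müller, Ziehe and Amari (1996) predicted that feeding back the error or an averaged gradient makes the step sizes decay like $1/k$. Their arguments concern different rules and rest on a scaling or averaging ansatz.

### 1.2 The Critical Gain

Let $\lambda$ be the bottom of the spectrum of the Hessian at the minimizer. For quadratic $F$ this is the best possible $\mu$. The schedule $\alpha_k=c/k$ has a classical threshold at the *gain* $c=1/(2\lambda)$. Above it, the error is of order $1/k$ and the iterates are asymptotically normal (Chung, 1954; Fabian, 1968). Below it, the order $1/k$ is lost.

For an arbitrary schedule we measure the gain by
$$\frac{t_k}{\log k},\qquad t_k=\sum_{j<k}\alpha_j,$$
which is a logarithmic mean of the numbers $j\alpha_j$.

### 1.3 Our Contribution

Our main result (Theorem 3.4) shows that, almost surely, every limit point of the gain of (1.1) lies in
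$$\Big[\frac1{2\lambda}\Big(1+135\frac\lambda L\Big)^{-1},\ \frac1{2\lambda}\Big(1+\frac\lambda L\Big)\Big].$$
The order $\lambda/L$ of both corrections is optimal. Under a spectral condition on the noise, the gain converges to exactly $1/(2\lambda)$.

The result concerns the discrete stochastic iteration. It allows non-quadratic objectives, arbitrary spectra, and noise with only two moments. It also extends to every rule that secures a fixed fraction of the ideal guaranteed decrease.

We obtain three further results. Here $V_0$ is the gradient variance at the minimizer.

1. In logarithmic mean, $k(F(w_k)-\min F)$ lies between $LV_0/(8\lambda^2)$ and $LV_0/(4\lambda^2)$, up to factors $1+O(\lambda/L)$. So the dependence on the constants in (1.2) describes individual problems, not only the worst case. Opening the feedback loop gains a factor of order $L/\lambda$.
2. In finite dimensions, the error scaled by $\sqrt k$ has a heavy-tailed limit law.
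3. For streaming Gaussian data, no sample-based rule eventually stays within fixed factors $\delta$ and $2-\delta$ of (1.1).

We use logarithmically homogeneous Lyapunov functions, an idea from the stability theory of stochastic differential equations (Khasminskii, 2012). The lower bound on the gain amounts to a lower bound on a Lyapunov exponent. Such bounds are delicate in infinite dimensions; see Hairer and Rosati (2023). Our main new tool is the explicit function in Lemma 3.3(b).

### 1.4 Outline

Section 2 fixes the setting. Section 3 treats the step sizes, Section 4 the error, and Section 5 the limit law. Section 6 addresses estimated step sizes. The appendix proves the basic path estimates.

## 2 Problem Setting

Let $X$ be a separable real Hilbert space. Gradients refer to its inner product, so fixed preconditioners are included.

**Assumption 2.1.**

1. $F$ is $\mu$-strongly convex with $\mu>0$ and $L$-smooth, and $\mathbb E\nabla f_\xi=\nabla F$. At the minimizer $w^\star$, the map $\nabla F$ has a Fréchet derivative $A$.
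2. The number $V_0=\mathbb E\|\nabla f_\xi(w^\star)\|^2$ is positive and finite. For some $\bar L$ and all $w$,
$$\mathbb E\|\nabla f_\xi(w)-\nabla f_\xi(w^\star)\|^2\le\bar L^2\|w-w^\star\|^2.$$
3. Let $\Pi$ be the spectral resolution of the self-adjoint operator $A$, let $\lambda=\min\operatorname{spec}A$, and let $\zeta=\nabla f_\xi(w^\star)/\sqrt{V_0}$. Then $\lambda$ belongs to the support of the probability measure $\tau(\cdot)=\mathbb E\|\Pi(\cdot)\zeta\|^2$ on $[\lambda,L]$.

This assumption is in force throughout. Item 3 holds whenever the noise covariance at $w^\star$ is injective. Some such condition is needed, since otherwise the iteration may never enter the directions of smallest curvature.

We normalize $w^\star=0$, fix $w_0$, and write
$$\mathcal F_k=\sigma(\xi_0,\dots,\xi_{k-1}),\quad g_k=\nabla f_{\xi_k}(w_k),\quad D_k=F(w_k)-F(0),\quad Q(w)=\langle w,Aw\rangle.$$
Conditional expectation given $\mathcal F_k$ is denoted by $\mathbb E_k$. The letters $c,C$ denote positive constants that may depend on the problem and may change from line to line.

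**Definition 2.2.** Let $\delta\in(0,1]$. Step sizes are *$\delta$-efficient* if $\alpha_k=\theta_k\alpha^{\rm id}(w_k)$ with $\mathcal F_k$-measurable $\theta_k\in[\delta,2-\delta]$.

The ideal step size is the case $\delta=1$. If an iterate hits $0$ exactly, the method stops there. **All almost sure statements below are made on the event that this does not happen.**

### 2.1 SGD Descent Analysis

For $\delta$-efficient step sizes, smoothness gives
$$\mathbb E_kD_{k+1}\le D_k-\tfrac12\theta_k(2-\theta_k)\,\alpha^{\rm id}(w_k)\|\nabla F(w_k)\|^2,\tag{2.1}$$
where $\theta_k(2-\theta_k)\ge\delta$. As $w\to0$, we have $\nabla f_\xi(w)\to\sqrt{V_0}\,\zeta$ in $L^2$, and hence
$$\alpha^{\rm id}(w)=(1+o(1))\frac{\|Aw\|^2}{LV_0}.\tag{2.2}$$
Together with $\alpha^{\rm id}\le1/L$, this shows that $\alpha_k\le C\|w_k\|^2$ always holds. The relative step $y_k=\alpha_kg_k/\|w_k\|$, set to $0$ if $w_k=0$, satisfies
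$$\|y_k\|\le C\|w_k\|\|g_k\|,\qquad\|\mathbb E_ky_k\|\le L\alpha_k,\qquad\mathbb E_k\|y_k\|^2\le2L\alpha_k.\tag{2.3}$$

**Lemma 2.3.** *For $\delta$-efficient step sizes:*

(a) *$\mathbb ED_k\le C/k$.*

(b) *Almost surely, $\|y_k\|\le\frac12$ for all large $k$.*

(c) *Almost surely, $\log\|w_k\|^2=-\log k+O(\log\log k)$.*

(d) *If $0$ is hit with probability zero, then $1/(k\|w_k\|^2)$ is bounded in probability.*

The proof is in Appendix A.

We also use the strong law for martingales (Williams, 1991, Sections 12.13–12.14). Suppose a square-integrable martingale $M_k$ has increments with conditional variances at most $b_j$. Then, almost surely, $M_k$ converges if $\sum b_j<\infty$, and $M_k=o(\sum_{j<k}b_j)$ otherwise.

## 3 Adaptive Step Sizes and the Critical Gain

### 3.1 A Balance Identity

**Definition 3.1.** A *gauge* is a $C^3$ function $\Phi:X\setminus\{0\}\to\mathbb R$ such that $\Phi(sw)=\Phi(w)+2\log s$ for $s>0$, and such that $\Phi$ and its first three derivatives are bounded on the unit sphere. For any $C^2$ function $\phi$, put
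$$\mathcal L_\theta\phi(w)=-\phi'(w)Aw+\frac{\theta\|Aw\|^2}{2L}\,\mathbb E\,\phi''(w)[\zeta,\zeta].$$

For a gauge, both $\Phi(w)-\log\|w\|^2$ and $\mathcal L_\theta\Phi(w)$ are bounded.

**Lemma 3.2.** *For $\delta$-efficient step sizes and any gauge $\Phi$, almost surely $t_k\to\infty$ and*
$$\log k=-\sum_{j<k}\alpha_j\mathcal L_{\theta_j}\Phi(w_j)+o(t_k).\tag{3.1}$$

*Proof.* Let $\hat w_k=w_k/\|w_k\|$. If $w_k\ne0$ and $\|y_k\|\le\frac12$, put
$$\eta_k=\Phi(w_{k+1})-\Phi(w_k)=\Phi(\hat w_k-y_k)-\Phi(\hat w_k).$$
Otherwise put $\eta_k=0$. Whenever $w_k\neq0$, we have $|\eta_k|\le C\|y_k\|$ and
$$\big|\eta_k+\Phi'(\hat w_k)y_k-\tfrac12\Phi''(\hat w_k)[y_k,y_k]\big|\le C\|y_k\|^2\min(1,\|y_k\|).$$
For $\|y_k\|\le\frac12$ this is Taylor's formula. For $\|y_k\|>\frac12$ it follows from the bounds on the derivatives.

The right-hand side is at most $C\alpha_k\|g_k\|^2\min(1,\|w_k\|\|g_k\|)$. Its conditional mean is $o(\alpha_k)$, because $w_k\to0$ and $\nabla f_\xi(w)$ converges in $L^2$ as $w\to0$. Using (2.2) and $\nabla F(w)=Aw+o(\|w\|)$, we obtain
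$$\mathbb E_k\eta_k=\alpha_k\big(\mathcal L_{\theta_k}\Phi(w_k)+o(1)\big).$$
Moreover, $\mathbb E_k\eta_k^2\le C\alpha_k$ by (2.3).

By Lemma 2.3(b) and (c), $\sum_{j<k}\eta_j=-\log k+O(\log\log k)$. If $t_k$ were bounded, the strong law would make this sum converge. Hence $t_k\to\infty$, and the strong law gives (3.1) with an additional term $O(\log\log k)$. Since $\mathcal L_\theta\Phi$ is bounded, it follows that $\log k=O(t_k)$. The additional term is therefore $o(t_k)$. ∎

### 3.2 Construction of Gauges

By (3.1), uniform bounds on $\mathcal L_\theta\Phi$ translate into bounds on the gain. For $0<\nu<2\lambda$, define
$$\beta(\nu)=\frac1L\int\frac{x^2}{2x-\nu}\,d\tau(x).$$

**Lemma 3.3.** *Let $0<\nu<2\lambda$, $\beta=\beta(\nu)$ and $d_0=\frac1{2-\delta}-\beta$. The following bounds hold for all $w\ne0$ and all $\theta\in[\delta,2-\delta]$.*

(a) *If $d_0\ge0$, there is a gauge with $\mathcal L_\theta\Phi\le-\nu$.*

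(b) *If $d_0>0$, let $M=(\delta^{-1}+\beta)(d_0+4\beta)/d_0^2$. For every $\gamma>2\lambda+M(2\lambda-\nu)$, there is a gauge with $\mathcal L_\theta\Phi\ge-\gamma$.*

The difficulty in (b) is that the norm decays quickly when $w$ lies in directions of high curvature. During such a phase, however, noise accumulates in the directions of low curvature. We add a term to the gauge that records this accumulation.

*Proof.* (a) Consider the bounded coercive quadratic form
$$W(w)=\tfrac1L\big\langle w,A^2(2A-\nu)^{-1}w\big\rangle,$$
and write $W(\cdot,\cdot)$ for its bilinear form. It satisfies $\mathbb EW(\zeta)=\beta$ and the Lyapunov equation
$$2W(w,Aw)=\nu W(w)+\|Aw\|^2/L.$$
Fix $w$ and $\theta$, and put
$$h=\frac{\theta\|Aw\|^2}L,\qquad d=\frac1\theta-\beta\ge d_0,\qquad u=\frac{W(w,\zeta)}{\sqrt{W(w)}}.$$
By Cauchy–Schwarz, $\mathbb Eu^2\le\beta$. We obtain
$$\mathcal L_\theta W=-\nu W-hd,\qquad\mathcal L_\theta\log W=-\nu-\frac hW\big(d+2\,\mathbb Eu^2\big).\tag{3.2}$$
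Thus $\Phi=\log W$ proves (a).

(b) Put $K=M+1$ and $\sigma=Md_0/K<d_0$, and let $\varepsilon>0$. By Assumption 2.1(3), we can choose a positive multiple $Y(w)$ of $\|\Pi([\lambda,\lambda+\varepsilon])w\|^2$ with $\mathbb EY(\zeta)=\sigma$. Then
$$\mathcal L_\theta Y\ge-2(\lambda+\varepsilon)Y+h\sigma.$$
Let $v=Y(w,\zeta)/\sqrt{Y(w)}$, with $v=0$ if $Y(w)=0$. Then $\mathbb Ev^2\le\sigma$.

Choose a smooth $\psi$ on $[0,\infty)$ such that $\psi(r)=r$ on $[0,1]$, and such that $r\psi'(r)$ is nondecreasing and at most $1+\varepsilon$. Define
$$\Phi=\log W+K\psi(r),\qquad r=Y/W.$$
Since $r$ is bounded and homogeneous of degree zero, $\Phi$ is a gauge. The quotient rule gives
$$r'(w)\zeta=\frac{2\sqrt r}{\sqrt W}\,(v-\sqrt r\,u),$$
$$\tfrac12r''(w)[\zeta,\zeta]=\frac{Y(\zeta)-rW(\zeta)+4ru^2-4\sqrt r\,uv}W.$$
Consequently,
$$\mathcal L_\theta r\ge-(2\lambda+2\varepsilon-\nu)\,r+\frac hW\Big(\sigma+dr+\mathbb E[4ru^2-4\sqrt r\,uv]\Big).$$
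Combining this with (3.2) and the chain rule, we find
$$\mathcal L_\theta\Phi\ge-\nu-K(1+\varepsilon)(2\lambda+2\varepsilon-\nu)+\frac hW\big(KJ-d-2\,\mathbb Eu^2\big),\tag{3.3}$$
where
$$J=\psi'(r)\Big(\sigma+dr+\mathbb E[4ru^2-4\sqrt r\,uv]\Big)+2r\psi''(r)\,\mathbb E(v-\sqrt r\,u)^2.$$
We claim that $KJ\ge d+2\,\mathbb Eu^2$.

*Case $r\le1$.* Here $\psi'=1$ and $\psi''=0$, and $dr\ge(d_0/\beta)\,r\,\mathbb Eu^2$. Completing the square yields
$$J\ge\sigma+\mathbb E\big[(4+d_0/\beta)ru^2-4\sqrt r\,uv\big]\ge\sigma-\frac{4\beta}{d_0+4\beta}\mathbb Ev^2\ge\frac{\sigma d_0}{d_0+4\beta}.$$
Hence
$$KJ\ge\frac{Md_0^2}{d_0+4\beta}=\delta^{-1}+\beta\ge d+2\beta\ge d+2\,\mathbb Eu^2.$$

*Case $r\ge1$.* Here $r\psi''\ge-\psi'$ and $r\psi'\ge1$. After inserting the first inequality, the mixed terms cancel:
$$J\ge\psi'\big(\sigma+dr+2r\,\mathbb Eu^2-2\,\mathbb Ev^2\big)\ge r\psi'\big(d-\sigma+2\,\mathbb Eu^2\big)\ge d-\sigma+2\,\mathbb Eu^2.$$
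The claim follows from $K(d-\sigma)=d+M(d-d_0)\ge d$.

The last term of (3.3) is therefore nonnegative. As $\varepsilon\to0$, the other terms tend to $-2\lambda-M(2\lambda-\nu)$. ∎

### 3.3 Analysis of the Gain

Write $\underline a=\liminf t_k/\log k$ and $\overline a=\limsup t_k/\log k$.

**Theorem 3.4.** *Let the step sizes be $\delta$-efficient, and put $c_\delta=135(2-\delta)^3/\delta^4$.*

(a) *Almost surely,*
$$\frac1{2\lambda}\Big(1+c_\delta\frac\lambda L\Big)^{-1}\le\underline a\le\overline a\le\frac1{2\lambda}\Big(1+\frac{2-\delta}\delta\,\frac\lambda L\Big).$$

(b) *If in addition*
$$\int\frac{x^2}{x-\lambda}\,d\tau(x)<\frac{2L}{2-\delta},\tag{3.4}$$
*then $t_k/\log k\to1/(2\lambda)$ almost surely.*

*Proof.* By Lemma 3.2, the two parts of Lemma 3.3 give, under their respective hypotheses,
$$\overline a\le\frac1\nu\qquad\text{and}\qquad\underline a\ge\frac1{2\lambda+M(2\lambda-\nu)}.\tag{3.5}$$

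(a) For $s>0$, define $\nu$ by $\frac1\nu=\frac1{2\lambda}+\frac1{4sL}$. For $x\in[\lambda,L]$,
$$\frac{x^2}{2x-\nu}=\frac x2+\frac{\nu x}{2(2x-\nu)}\le\frac L2+\frac{\nu\lambda}{2(2\lambda-\nu)}=\frac L2+sL.$$
Thus $\beta\le\frac12+s$. Let $s_0=\frac\delta{6(2-\delta)}\le\frac16$, so that $\frac1{2-\delta}=\frac12+3s_0$.

The choice $s=3s_0$ gives $d_0\ge0$, and the upper bound follows from (3.5).

The choice $s=s_0$ gives $d_0\ge2s_0$, $\beta\le\frac23$ and $d_0+4\beta\le3$. Hence $M\le5/(4\delta s_0^2)$. Also $2\lambda-\nu=\lambda\nu/(2s_0L)\le\lambda^2/(s_0L)$. Therefore $M(2\lambda-\nu)\le2c_\delta\lambda^2/L$, which gives the lower bound.

(b) By (3.4), $\beta(\nu)$ increases to a limit below $\frac1{2-\delta}$ as $\nu\uparrow2\lambda$. So $M$ stays bounded, and both bounds in (3.5) tend to $1/(2\lambda)$. ∎

**Remark 3.5 (Sharpness).** Let $X=\mathbb R^n$ and $A=\lambda I$, let $\zeta$ have covariance $I/n$, and let $\theta_k\equiv\theta$. Then $\mathcal L_\theta\log\|w\|^2$ is constant, and Lemma 3.2 gives
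$$\lim\frac{\log k}{t_k}=2\lambda-\theta\,\frac{\lambda^2}L\Big(1-\frac2n\Big).\tag{3.6}$$
The cases $n=1$ and $n\ge3$ show that relative corrections of order $\lambda/L$ occur with either sign. For $\lambda=L$ and $\theta=2-\delta$, the gain tends to the upper bound of Theorem 3.4(a) as $n\to\infty$. We have not optimized $c_\delta$.

Condition (3.4) excludes an atom of $\tau$ at $\lambda$. Under Assumption 2.1, it can therefore hold only in infinite dimensions. There it arises naturally.

**Corollary 3.6 (Tikhonov regularization).** *Let $S$ be a compact operator from $X$ to a separable Hilbert space, and let*
$$f_\xi(w)=\tfrac12\|Sw-\xi\|^2+\tfrac\lambda2\|w\|^2,\qquad L=\lambda+\|S\|^2.$$
*Suppose that $V_\xi=\mathbb E\|\xi-\mathbb E\xi\|^2<\infty$ and that the covariance of $S^*\xi$ has infinite rank. If $0<\lambda<\|S\|\sqrt{V_0/V_\xi}$, then the ideal step sizes satisfy $t_k/\log k\to1/(2\lambda)$ almost surely.*

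*Proof.* We have $A=\lambda+S^*S$ and $\sqrt{V_0}\,\zeta=-S^*(\xi-\mathbb E\xi)$. In particular, $V_0$ does not depend on $\lambda$. The projection $\Pi((\lambda+\varepsilon,L])$ has finite rank, so Assumption 2.1(3) holds.

The bound $\|S(S^*S+\varepsilon)^{-1}S^*\|\le1$ and monotone convergence give $\int(x-\lambda)^{-1}d\tau\le V_\xi/V_0$. Hence
$$\int\frac{x^2}{x-\lambda}\,d\tau=\int\Big(x+\lambda+\frac{\lambda^2}{x-\lambda}\Big)d\tau\le L+\lambda+\frac{\lambda^2V_\xi}{V_0}<2L.\qquad∎$$

## 4 Asymptotic Behavior of the Error

### 4.1 Matching Bounds on Each Problem

**Theorem 4.1.** *For $\delta$-efficient step sizes, almost surely every limit point of $\frac1{\log k}\sum_{j<k}D_j$ lies between*
$$\frac\delta{2-\delta}\,\frac{LV_0}2\,\underline a^2\qquad\text{and}\qquad\frac{LV_0}{2\delta\lambda}\,\overline a.$$
*For the ideal step size, it therefore lies between*
$$\frac{LV_0}{8\lambda^2}\Big(1+135\frac\lambda L\Big)^{-2}\qquad\text{and}\qquad\frac{LV_0}{4\lambda^2}\Big(1+\frac\lambda L\Big).$$

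*Proof.* We have $Q(w_j)\sim2D_j$ and, by (2.2), $\|Aw_j\|^2\sim LV_0\alpha_j/\theta_j$. The upper bound follows by summing $Q(w_j)\le\|Aw_j\|^2/\lambda$.

For the lower bound, use the gauge $\log Q$. Since $\mathbb EQ(\zeta)\le L$,
$$\mathcal L_\theta\log Q\le\frac{\mathcal L_\theta Q}Q\le-(2-\theta)\frac{\|Aw\|^2}Q.\tag{4.1}$$
Lemma 3.2 and $t_k=O(\log k)$ now give
$$\frac\delta{2-\delta}\,\frac{LV_0}2\sum_{j<k}\frac{\alpha_j^2}{D_j}\le(1+o(1))\log k.$$
The claim follows from the Cauchy–Schwarz inequality $t_k^2\le\sum_{j<k}\alpha_j^2/D_j\cdot\sum_{j<k}D_j$. ∎

**Remark 4.2.** Any upper bound on the smoothness constant may serve as $L$. Increasing $L$ makes (1.1) look more cautious, but on an ill-conditioned problem it leaves the gain almost unchanged. The iterates instead stay farther from the minimizer, and the error grows in proportion to $L$.

### 4.2 Opening the Feedback Loop

The error constant in Theorem 4.1 exceeds that of the schedule $1/(\lambda k)$ by a factor of order at least $L/\lambda$. This loss comes from the feedback. The step sizes themselves contain enough information to avoid it.

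**Proposition 4.3.** *Let $t_k$ be generated by the ideal step sizes. Starting from any $\tilde w_2$, define a second sequence by*
$$\tilde w_{k+1}=\tilde w_k-\frac{\Gamma_k}k\nabla f_{\xi_k}(\tilde w_k),\qquad\Gamma_k=\frac{2t_k}{\log k}+\frac{135}L.$$
*Then, almost surely,*
$$\limsup\frac1{\log k}\sum_{2\le j<k}\big(F(\tilde w_j)-F(0)\big)\le\frac{V_0}{2\lambda}\Big(1+136\frac\lambda L\Big)^2.$$

*Proof.* By Theorem 3.4, the limit points of $\Gamma_k$ lie in $[1/\lambda,\,1/\lambda+136/L]$. With $b_k=\Gamma_k/k$,
$$\mathbb E_k\|\tilde w_{k+1}\|^2\le(1+Cb_k^2)\|\tilde w_k\|^2+Cb_k^2-2\mu b_k\|\tilde w_k\|^2.$$
Since $\sum b_k^2<\infty$, the theorem of Robbins and Siegmund (1971) shows that $\|\tilde w_k\|$ converges and that $\sum\|\tilde w_k\|^2/k<\infty$. In particular, $\tilde w_k\to0$.

Write $\tilde g_j=\nabla f_{\xi_j}(\tilde w_j)$. The series $\sum\|\tilde g_j-\nabla f_{\xi_j}(0)\|^2/j$ converges, because the sum of the conditional means of its terms does. The strong law of large numbers and summation by parts then give $\sum_{j<k}\|\tilde g_j\|^2/j\sim V_0\log k$.

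Now sum the identity
$$2\Gamma_j\langle\tilde g_j,\tilde w_j\rangle-\|\tilde w_j\|^2=(j-1)\|\tilde w_j\|^2-j\|\tilde w_{j+1}\|^2+\Gamma_j^2\|\tilde g_j\|^2/j.$$
The left-hand side has conditional mean at least $(1-o(1))Q(\tilde w_j)/\lambda$ and conditional variance $O(Q(\tilde w_j))$. The strong law for martingales yields
$$\frac1\lambda\sum_{j<k}Q(\tilde w_j)\le(1+o(1))\Big(\frac1\lambda+\frac{136}L\Big)^2V_0\log k.$$
Since $F(w)-F(0)\sim Q(w)/2$ as $w\to0$, this proves the claim. ∎

The order $V_0/\lambda$ can also be reached by iterate averaging (Polyak and Juditsky, 1992). The purpose of the proposition is to identify the cause of the loss.

## 5 The Limit Law

In this section, $X=\mathbb R^n$ with $n\ge2$, and the covariance $\Sigma$ of $\nabla f_\xi(0)$ is positive definite. We use the ideal step size and suppose that $0$ is hit with probability zero. Put $a(z)=\|Az\|^2/(LV_0)$.

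**Theorem 5.1.**

(a) *The gain $t_k/\log k$ converges almost surely to a deterministic number $a_\star$.*

(b) *The vector $\sqrt k\,w_k$ converges in distribution to a random vector $Z$. The law of $Z$ is the unique invariant probability measure on $\mathbb R^n\setminus\{0\}$ of*
$$dZ_s=\big(\tfrac12Z_s-a(Z_s)AZ_s\big)\,ds+a(Z_s)\Sigma^{1/2}dB_s,\tag{5.1}$$
*where $B$ is a standard Brownian motion. Consequently, $k\alpha_k\to a(Z)$ in distribution.*

(c) *We have $\mathbb Ea(Z)=a_\star$ and $\liminf k\,\mathbb ED_k\ge\frac12LV_0a_\star^2$.*

(d) *Some moment of $\|Z\|$ is infinite, even if the gradient noise is bounded.*

*Proof.* (a) On functions homogeneous of degree zero, $\mathcal L_1$ acts as a smooth elliptic operator on the unit sphere, with no term of order zero. Such an operator has Fredholm index zero. By the maximum principle, its kernel consists of the constants and its range contains no nonzero constant. Hence there is a smooth function $\phi$, homogeneous of degree zero, for which the gauge $\Phi_\star=\log\|w\|^2+\phi$ has constant $\mathcal L_1\Phi_\star$.

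By Lemma 3.2 and Theorem 3.4, this constant is negative. Writing it as $-1/a_\star$ proves (a).

(b) The generator of (5.1) is $\mathcal G\phi(z)=\frac12\phi'(z)z+a(z)\mathcal L_1\phi(z)$. By (4.1) and homogeneity,
$$\mathcal GQ\le Q-c\|z\|^4,\qquad\mathcal G\|z\|^{-2}\le C-\|z\|^{-2}.$$
So $V=Q+\|z\|^{-2}$ satisfies $\mathcal GV\le C-V$, and its sublevel sets are compact in $\mathbb R^n\setminus\{0\}$. In particular, the diffusion neither explodes nor reaches $0$.

The diffusion is smooth and elliptic on this connected open set. Its transition kernels $P_T$ therefore satisfy a minorization condition on every compact subset. Under these drift and minorization conditions, there is a unique invariant probability measure $\pi$, with $\int V\,d\pi<\infty$ and
$$\|P_T(z,\cdot)-\pi\|_{\rm TV}\le C(1+V(z))e^{-cT}\tag{5.2}$$
(Meyn and Tweedie, 1993, Theorem 6.1).

Let $z_k=\sqrt k\,w_k$. By Lemma 2.3(a) and (d), the laws of $z_k$ are tight on $\mathbb R^n\setminus\{0\}$. Let $\mathcal K$ be their set of weak limit points, which is also tight. We have
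$$z_{k+1}-z_k=\big(\sqrt{1+1/k}-1\big)z_k-\sqrt{k+1}\,\alpha_kg_k.$$
Uniformly for bounded $z_k$, we have $k\alpha_k=a(z_k)+o(1)$. The conditional mean and covariance of the increment are thus
$$\tfrac1k\big(\tfrac12z_k-a(z_k)Az_k+o(1)\big)\qquad\text{and}\qquad\tfrac1k\big(a(z_k)^2\Sigma+o(1)\big).$$
The Lindeberg condition follows from the $L^2$ convergence of $\nabla f_\xi(w)$ as $w\to0$.

These conditions and the well-posedness of (5.1) imply that, on the time scale $s=\log k$, the chain converges to (5.1) whenever its initial laws converge (Ethier and Kurtz, 1986, Theorem 7.4.1).

Fix $T>0$ and a subsequence along which $z_k$ converges in law. Pass to a further subsequence along which $z_{\lfloor e^{-T}k\rfloor}$ also converges. This shows that every element of $\mathcal K$ equals $\pi'P_T$ for some $\pi'\in\mathcal K$. Letting $T\to\infty$ and using (5.2) and tightness, we conclude that $\mathcal K=\{\pi\}$.

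(c) By Itô's formula, $\int\mathcal G\phi\,d\pi=0$ whenever $\phi$, $\mathcal G\phi$ and $a^2\|\phi'\|^2$ are $\pi$-integrable. This applies to every gauge, and then $\mathcal G\Phi=1+a\mathcal L_1\Phi$.

The gauge $\Phi_\star$ gives $\mathbb Ea(Z)=a_\star$. The gauge $\log Q$, together with (4.1) and Cauchy–Schwarz, gives
$$1\ge LV_0\,\mathbb E\frac{a(Z)^2}{Q(Z)}\ge\frac{LV_0a_\star^2}{\mathbb EQ(Z)}.$$
Since $kD_k\to Q(Z)/2$ in distribution, Fatou's lemma proves (c).

(d) As $\Sigma$ is positive definite, $\mathcal L_1\|z\|^p\ge p\,(c(p-2)-L)\|z\|^p$ for $p\ge2$. For large $p$, we thus have $\mathcal G\|z\|^p\ge\frac p2\|z\|^p>0$. If all moments were finite, this would contradict $\int\mathcal G\|z\|^p\,d\pi=0$. ∎

**Example 5.2.** Let $A=\lambda I$ and $\Sigma=(V_0/n)I$. By Itô's formula, $\chi_s=nL/(\lambda^2a(Z_s))$ solves
$$d\chi_s=(m-\chi_s)\,ds+2\sqrt{\chi_s}\,d\tilde B_s,\qquad m=n(2L/\lambda-1)+4,$$
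with a scalar Brownian motion $\tilde B$. The invariant law of this equation is $\chi^2_m$. Therefore
$$k\alpha_k\to\frac{nL}{\lambda^2\chi_m^2}\quad\text{in distribution}.$$

For $L=\lambda$, formula (3.6) gives $\mathbb E\|Z\|^2=\frac n{n+2}\,V_0/\lambda^2$. This is smaller than the value $V_0/\lambda^2$ for the Gaussian limit of a statistically efficient estimator. It suggests that (1.1) uses information that the samples do not contain, which Proposition 6.1 confirms.

## 6 Practical Aspects

Consider arbitrary nonnegative $\mathcal F_k$-measurable step sizes, and put $\theta_k=\alpha_k/\alpha^{\rm id}(w_k)$. Theorems 3.4 and 4.1 remain valid almost surely on the event
$$E_{\delta,m}=\{\delta\le\theta_k\le2-\delta\text{ for all }k\ge m\}.$$
To see this, condition on $\mathcal F_m$ and clip $\theta_k$ to $[\delta,2-\delta]$ from time $m$ on. The clipped rule is $\delta$-efficient and agrees with the original rule on $E_{\delta,m}$.

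### 6.1 Finite Sums

Suppose that $\xi$ takes finitely many values, and that (1.1) is evaluated exactly once per epoch of fixed length and held constant in between. On the event $w_k\to0$, the iterate moves by $O(\|w_k\|^2)$ within an epoch. Hence $\theta_k\to1$ by (2.2). Letting $\delta\uparrow1$ shows that, on this event, this implementable rule satisfies Theorems 3.4 and 4.1 with $\delta=1$.

### 6.2 Streaming Samples

For streaming data the situation is different. Our argument is in the spirit of Le Cam's (1953) theorem that superefficiency is confined to null sets. Here we drop the normalization $w^\star=0$.

**Proposition 6.1.** *Let $A$ and $\Xi$ be positive definite $n\times n$ matrices, and let*
$$f_\xi(w)=\tfrac12\langle w-\xi,A(w-\xi)\rangle,\qquad\xi\sim\mathcal N(w^\star,\Xi).$$
*Let each $\alpha_k\ge0$ be a measurable function of $\xi_0,\dots,\xi_{k-1}$. These functions may depend on $A$, $\Xi$, $L$ and $w_0$, but not on $w^\star$. Then, for Lebesgue-almost every $w^\star$,*
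$$\mathbb P\big(0<\liminf\theta_k\le\limsup\theta_k<2\big)=0.$$

*Proof.* Draw $w^\star$ from $\mathcal N(0,\Xi)$, and let $\mathcal F_k$ still be generated by the samples alone. By Fubini's theorem, it suffices to show that each $E_{\delta,m}$ has probability zero.

For fixed $w^\star$, apply the clipping argument, Lemma 2.3 and Fatou's lemma. Almost surely on $E_{\delta,m}$, we get $w_k\to w^\star$ and
$$\liminf k\alpha_k<\infty.\tag{6.1}$$
By (2.2), on $E_{\delta,m}$ the events $B_k=\{\|w_k-w^\star\|^2\le C\alpha_k\}$ occur for all large $k$. The constant $C$ does not depend on $w^\star$.

Since $w^\star$ is the limit of the sample means, each event $\bigcap_{k\ge l}B_k$ is $\mathcal F_\infty$-measurable up to a null set. Lévy's zero–one law then gives $\mathbb P(B_k\mid\mathcal F_k)\to1$ almost surely on $E_{\delta,m}$.

Given $\mathcal F_k$, the vector $w^\star$ is Gaussian with covariance $\Xi/(k+1)$, while $w_k$ and $\alpha_k$ are fixed. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure (Anderson's inequality). Hence
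$$\mathbb P(B_k\mid\mathcal F_k)\le H\big(C(k+1)\alpha_k\big),$$
where $H<1$ is the distribution function of the squared norm of an $\mathcal N(0,\Xi)$ vector. This forces $k\alpha_k\to\infty$ almost surely on $E_{\delta,m}$. In view of (6.1), that event is null. ∎

In particular, no sample-based estimators achieve $\alpha_k/\alpha^{\rm id}(w_k)\to1$ in this model. This does not conflict with Köhne and Schiela (2025), where the step size is constant. Nor does it rule out good performance of the estimated rule. It does show that a convergence proof for that rule cannot rest on its step sizes becoming relatively accurate.

## 7 Discussion

Formula (1.1) contains no convexity constant, but its feedback loop recovers one. The loop holds the gain near the critical value $1/(2\lambda)$. To produce steps of that size, the squared gradient must be of order $LV_0/(\lambda k)$ in logarithmic mean, which explains the extra condition number in the error.

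Our results are asymptotic. The constants in Theorem 3.4(a) do not depend on how strongly the noise excites the bottom of the spectrum, but the time needed to reach this regime may. We have not determined the best value of $c_\delta$. It also remains open whether rules based on exponentially averaged estimators select the same gain.

## Appendix A: Proofs of the Path Estimates

*Proof of Lemma 2.3.* (a) We have $\|\nabla F(w_k)\|^2\ge2\mu D_k$ and $\mathbb E_k\|g_k\|^2\le C(1+D_k)$. Thus (2.1) gives
$$\mathbb E_kD_{k+1}\le D_k-c\,\frac{D_k^2}{1+D_k}.$$
The function $x^2/(1+x)$ is convex and $\mathbb ED_k\le D_0$. By Jensen's inequality,
$$\mathbb ED_{k+1}\le\mathbb ED_k-\frac{c\,(\mathbb ED_k)^2}{1+D_0}.$$
Taking reciprocals proves (a). Telescoping also gives, for $k\ge1$,
$$\sum_{j\ge k}\mathbb E\frac{D_j^2}{1+D_j}\le\frac Ck.\tag{A.1}$$

(b) For $0<\varepsilon\le1$, Markov's inequality and (A.1) give $\sum_j\mathbb P(D_j>\varepsilon)\le k+C/(k\varepsilon^2)$. Take $k=\lceil1/\varepsilon\rceil$, and use monotonicity for $\varepsilon>1$. This yields
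$$\sum_j\mathbb P(D_j>\varepsilon)\le C(1+1/\varepsilon)\quad\text{for all }\varepsilon>0.\tag{A.2}$$

Write $g_j=\sqrt{V_0}\,\zeta_j+\rho_j$, where $\zeta_j=\nabla f_{\xi_j}(0)/\sqrt{V_0}$. By (2.3), the event $\|y_j\|>\frac12$ implies $D_j\|\zeta_j\|^2>c$ or $D_j\|\rho_j\|^2>c$.

Since $\zeta_j$ is independent of $D_j$ and distributed as $\zeta$, (A.2) bounds the sum of the probabilities of the first events by $C\,\mathbb E(1+\|\zeta\|^2)<\infty$. The second event has conditional probability at most $\min(1,CD_j^2)\le C'D_j^2/(1+D_j)$, so these probabilities are summable by (A.1). The Borel–Cantelli lemma proves (b).

(c) The maximal inequality for the nonnegative supermartingale $D_k$ gives
$$\mathbb P\Big(\sup_{k\ge2^i}D_k\ge i^22^{-i}\Big)\le C/i^2.$$
Hence $\|w_k\|^2=O((\log k)^2/k)$ almost surely.

For the reverse bound, fix $m$. For $k\ge m$, put $U_k=\|w_k\|^{-2}$ if $w_m\ne0$ and $\|y_j\|\le\frac12$ for all $m\le j<k$. Otherwise put $U_k=0$. For every unit vector $e$ and every $y$,
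$$\|e-y\|^{-2}\,\mathbf 1_{\{\|y\|\le1/2\}}\le1+2\langle e,y\rangle+C\|y\|^2.$$
This follows from Taylor's formula, since the right-hand side is nonnegative for $C\ge1$. With (2.3) and $\alpha_k\le C\|w_k\|^2$, we obtain
$$\mathbb E_kU_{k+1}\le(1+C\alpha_k)U_k\le U_k+C.\tag{A.3}$$
So, given $\mathcal F_m$, the process $U_k+C(2^i-k)$ is a nonnegative supermartingale for $m\le k\le2^i$. Consequently,
$$\mathbb P\Big(\max_{m\le k\le2^i}U_k\ge i^22^i\ \Big|\ \mathcal F_m\Big)\le\frac{U_m+C2^i}{i^22^i}.$$
This is summable in $i$, so $U_k=O(k(\log k)^2)$ almost surely. By (b), there is almost surely an $m$ for which $U_k=\|w_k\|^{-2}$ for all $k\ge m$. This proves (c).

(d) By (A.3), $\mathbb E_mU_k\le U_m+Ck$. Thus $U_k/k$ is bounded in probability for each $m$. By (b), the probability that $U_k=\|w_k\|^{-2}$ for all $k\ge m$ tends to one as $m\to\infty$. ∎
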